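# Gaussian Auxiliaries for the Two-Receiver Dirty-Paper Broadcast Channel with Message Side Information: Optimal for Degraded Vector Channels, but Not in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-receiver Gaussian broadcast channel whose additive Gaussian state is known non-causally to the transmitter alone. There are common and private messages, and each receiver may hold part of the other's message as receiver message side information (RMSI). We ask whether Gaussian auxiliary random variables, which are optimal for writing on dirty paper, remain optimal with RMSI. We first show that they do for degraded channels with any number of antennas and positive definite state and noise covariances, and thereby establish the five-message capacity region. We then show that degradedness cannot be dropped. On some scalar channels with unequal state gains, a binary auxiliary achieves a strictly larger sum rate than every jointly Gaussian choice in the single-letter inner bound of Asadi, Ong, and Johnson, even with time sharing and power control.

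## I. Introduction

A transmitter often knows the interference that will corrupt its signal. Costa [2] showed that additive Gaussian interference known in advance does not reduce the capacity of a Gaussian channel. His code uses a Gaussian auxiliary random variable tuned to the noise level of the receiver.

In a broadcast setting, receivers may also know parts of each other's messages, as in the downlink of two-way relaying. Such receiver message side information (RMSI) is exploited by letting both receivers decode one codeword, each at its own rate. A single auxiliary must then serve two different channels, and in general it cannot be tuned to both. This raises the question of this paper: *once the receivers have RMSI, should the auxiliaries still be Gaussian?*

### A. Existing Results

*1) Without RMSI:* The state does not reduce the private-message capacity region of the degraded scalar Gaussian broadcast channel [3], [4]. It can reduce the rate of a common message when the receivers see different states [5]. Layered Gelfand–Pinsker codes for a common message were developed in [6], [7].

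*2) With RMSI:* Oechtering and Skoglund [8] solved the case of complementary RMSI, in which each receiver knows the other's entire message, provided that one receiver knows the state. Asadi, Ong, and Johnson [1] gave an inner bound for the general five-message setup. With non-causal state, they proved it tight for degraded channels whose stronger receiver knows the state.

Less is known when only the transmitter knows the state. Sima and Chen [9] obtained a single-letter capacity expression for discrete degraded channels with complementary RMSI. For Gaussian scalar and vector channels with complementary RMSI, [1, Sec. I-A] reports inner and outer bounds of Xin et al. that leave the capacity region open. Tightness of the bound in [1] cannot be presumed, since it extends Marton's bound, which is not tight in general [10].

*3) On Gaussian Optimality:* Related extremal inequalities were proved by channel enhancement [11] and by rotation of two copies of an optimizer [12]. A state-dependent inequality for private messages with state masking appears in [13].

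Our converse borrows the interpolation with an independent Gaussian vector from the monotone-path arguments of [14], [15]. Its representation of relative entropy is a two-sided form of Föllmer's formula, as used by Lehec [16]. Our counterexample uses Hermite perturbations, which Abbe and Zheng [17] developed for Gaussian networks.

### B. Contributions

*1) Degraded Channels:* We establish the five-message capacity region of the degraded vector Gaussian channel, with positive definite state and noise covariances, a total power constraint, and the state known only to the transmitter (Theorem 1). Two Gaussian layers are optimal, although the state can now reduce capacity (Corollary 1). The converse rests on a new reduction: a family of relative-entropy inequalities holds for all distributions once it holds for translates of a Gaussian (Lemma 2).

*2) Non-degraded Channels:* For every $\theta\ge1$, we give a scalar channel with complementary RMSI and the following property (Theorem 2). With single-letter Gaussian auxiliaries, receiver 1 falls at least $\theta$ nats below its capacity for each nat delivered to receiver 2. With a binary auxiliary, it loses less than $1/\theta$ nats per nat at some positive rate for receiver 2. This is a local statement, and the absolute gain that we certify is very small. We do not determine the capacity region of these channels.

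## II. System Model

Logarithms are natural, rates are in nats, and $\mathsf C(x)=\frac12\log(1+x)$.

We use the message setup of [1]. The messages $M_0,\dots,M_4$ are independent and uniform, with rates $R_0,\dots,R_4\ge0$. Receiver 1 knows $M_4$ and requests $(M_0,M_1,M_3)$. Receiver 2 knows $M_3$ and requests $(M_0,M_2,M_4)$. Complementary RMSI is the case $R_0=R_1=R_2=0$.

The encoder maps the messages and the whole state sequence $S^n$ to $X^n$, subject to $\frac1n\sum_iE\|X_i\|^2\le P$. Receiver $k$ decodes from $Y_k^n$ and the message it knows. Neither receiver is given the state. States and noises are i.i.d. over time.

**Definition 1.** A rate tuple is *achievable* if some sequence of such codes has vanishing average error probability. The *capacity region* is the closure of the set of achievable tuples.

**Definition 2.** The *degraded vector channel* is
$$Y_1=HX+S+Z_1,\qquad Y_2=GY_1+Z. \tag{1}$$
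Here $H$ and $G$ are arbitrary real matrices of compatible sizes. The vectors $S,Z_1,Z$ are independent, centered and Gaussian, with positive definite covariances $K_S,N_1,N$.

**Definition 3.** The *scalar channel* with state gains $a_1,a_2$ is
$$Y_k=X+a_kS+Z_k,\qquad k=1,2, \tag{2}$$
where $S\sim\mathcal N(0,Q)$ and $Z_k\sim\mathcal N(0,N_k)$ are independent, $Q>0$, and $0<N_1<N_2$.

The capacity region depends only on the two marginal channels. Hence (2) with $a_1=a_2=1$ is a special case of (1).

## III. The Inner Bound with Gaussian Auxiliaries

In this section, we recall the part of the inner bound of [1] that we use for achievability, and then evaluate it for Gaussian auxiliaries. For an auxiliary $U_0$, write
$$r_k=I(U_0;Y_k)-I(U_0;S),\qquad k=1,2.$$

### A. Two-Layer Coding

**Proposition 1** ([1, Theorem 2] with $U_2$ constant). *Fix a law $p(u_0,u_1\mid s)$ and a function $x=\gamma(u_0,u_1,s)$ with $E\|X\|^2\le P$ and finite information terms. Let $c'=I(U_1;Y_1\mid U_0)-I(U_1;S\mid U_0)$. The capacity region contains every tuple satisfying*
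$$R_0+R_2+R_4\le r_2,\qquad R_1\le c',\qquad R_0+R_1+R_2+R_3\le r_1+c'.$$

In [1] the inequalities are strict, and the second has the weaker form $R_0+R_1+R_2+R_4<r_2+c'$. The form above follows by scaling the tuple down slightly. If $r_2=0$ or $r_1+c'=0$, only one receiver has a positive rate, and Gelfand–Pinsker coding suffices. The passage from finite alphabets to Gaussian channels is the usual quantization argument [18, Secs. 3.4 and 7.7].

### B. Gaussian Triples

A *Gaussian triple* is a vector $(r_1,r_2,c)$, with
$$c=I(X;Y_1\mid U_0,S),$$
computed from a centered jointly Gaussian $(U_0,X,S)$ that is independent of the noises and satisfies $E\|X\|^2\le P$ and $I(U_0;S)<\infty$.

For the scalar channel (2), Gaussian triples can be made explicit. Write $X=\kappa S+X_0+X_1$, where $\kappa S=E[X\mid S]$ and $X_1=X-E[X\mid U_0,S]$. Then $S,X_0,X_1$ are independent. Denote the variances of $X_0,X_1$ by $P_0,P_1$, so that
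$$EX^2=\kappa^2Q+P_0+P_1,\qquad c=\mathsf C(P_1/N_1).$$

Since $X_0$ is linear in $(U_0,S)$, there is an $\alpha$ for which $U'=X_0+\alpha S$ is a function of $U_0$. The Markov chain $U_0\to(U',S)\to Y_k$ gives $I(U_0;Y_k\mid U')\le I(U_0;S\mid U')$. Replacing $U_0$ by $U'$ therefore preserves $c$ and decreases neither $r_1$ nor $r_2$.

Put $\beta_k=a_k+\kappa$ and $n_k=P_1+N_k$. After this replacement,
$$r_k=\frac12\log\frac{P_0(P_0+n_k+\beta_k^2Q)}{P_0Q(\beta_k-\alpha)^2+n_k(P_0+\alpha^2Q)}=\mathsf C\!\left(\frac{P_0}{n_k}\right)-\ell_k, \tag{3}$$
where completing the square in $\alpha$ gives the mismatch loss
$$\ell_k=\mathsf C\!\left(\frac{Q\,[\alpha(P_0+n_k)-\beta_kP_0]^2}{P_0\,n_k\,(P_0+n_k+\beta_k^2Q)}\right). \tag{4}$$
If $P_0=0$, finiteness of $I(U_0;S)$ forces $\alpha=0$. Then $r_k=0$, and we set $\ell_k=0$.

## IV. New Capacity Results

In this section, we show that Gaussian triples determine the capacity region of the degraded channel. We then give a scalar consequence.

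**Theorem 1.** *For the degraded vector channel (1), let $\mathcal G$ be the closed convex hull of the Gaussian triples with $r_2\ge0$. The capacity region is the set of rate tuples satisfying*
$$\begin{aligned}R_0+R_2+R_4&\le r_2,\\ R_1&\le c,\\ R_0+R_1+R_2+R_3&\le r_1+c\end{aligned} \tag{5}$$
*for some $(r_1,r_2,c)\in\mathcal G$.*

Achievability is proved here. The converse is in Appendix B and uses the two lemmas of Appendix A.

*Proof (Achievability).* Fix a Gaussian triple. Write $X=E[X\mid U_0,S]+BW$, with $W$ standard Gaussian and independent of $(U_0,S)$. Then $Y_1=HBW+\tilde S+Z_1$, where $\tilde S$ is linear in $(U_0,S)$.

Following Costa, define $A$ by $E[W\mid HBW+Z_1]=A(HBW+Z_1)$, and set $U_1=W+A\tilde S$. Then $X$ is a function of $(U_0,U_1,S)$. The vector $U_1-AY_1$ is the error in estimating $W$ from $HBW+Z_1$, so it is independent of $(U_0,S,Y_1)$. Hence
$$c'=h(U_1\mid U_0,S)-h(U_1\mid U_0,Y_1)=h(W)-h(W\mid HBW+Z_1)=c,$$
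and Proposition 1 gives (5).

For a convex combination of triples, append to $U_0$ a time-sharing variable independent of $S$. This averages $c'$ and yields at least the averages of $r_1$ and $r_2$. Taking the closure completes the proof. ∎

**Remark 1.** We have $r_1+c=I(X;Y_1\mid S)-I(U_0;S\mid Y_1)$. When receiver 1 knows the state, the corresponding bound is $I(X;Y_1\mid S)$ [1, Theorem 5]. Withholding the state from receiver 1 thus introduces the penalty $I(U_0;S\mid Y_1)$.

**Remark 2.** Degradedness gives $r_1\ge r_2$. The last inequality in (5) is therefore redundant when $R_3\le R_4$, and in particular when there is no RMSI.

**Corollary 1.** *Consider (2) with $a_1=a_2=1$, $P>0$, and complementary RMSI. If $R_4=\mathsf C(P/N_2)$, the largest $R_3$ in the capacity region is*
$$\mathsf C\!\left(\frac P{N_1}\right)-\mathsf C\!\left(\frac{PQ(N_2-N_1)^2}{N_1(P+N_2)^2(P+Q+N_1)}\right).$$
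*This is at most $2R_4+\mathsf C(P/Q)$, however small $N_1$ is.*

*Proof.* By (3), $r_2\le\mathsf C(P/N_2)$. Equality requires $P_0=P$, $P_1=\kappa=0$ and $\alpha=P/(P+N_2)$, and any sequence approaching equality converges to these parameters. Substituting them in (3)–(5) gives the first claim. For the second, data processing gives
$$r_1\le I(U';X+S)-I(U';S)=\frac12\log\frac{P+Q}{Q(1-\alpha)^2}=2R_4+\mathsf C(P/Q).\qquad∎$$

Without the state, the same $R_4$ is compatible with $R_3=\mathsf C(P/N_1)$, which is unbounded as $N_1\to0$.

## V. Non-degraded Channels

In this section, we show that Gaussian auxiliaries can fail when the state gains differ. To make the comparison fair, we allow all three auxiliaries of [1].

Consider complementary RMSI, and let $b_k=I(U_0,U_k;Y_k)-I(U_0,U_k;S)$. Inequalities (11), (12) and (15) of [1] imply
$$R_3\le b_1,\qquad R_4\le b_2,\qquad R_3+R_4\le b_1+b_2-I(U_1;U_2\mid U_0,S). \tag{6}$$

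Let $\mathcal R_{\rm G}$ be the closure of the set of pairs that satisfy (6) after averaging over a time-sharing variable independent of $S$. For each value of that variable, $(U_0,U_1,U_2,X,S)$ is centered and jointly Gaussian, with finite information terms. The auxiliaries may be vectors, and the power constraint need only hold on average.

**Theorem 2.** *Fix $\theta\ge1$ and $\tau>0$ such that*
$$(1-e^{-1})^2>\theta\,(e^\tau-1). \tag{7}$$
*Consider (2) with complementary RMSI and*
$$Q=1,\quad P=N_1=\tfrac12,\quad a_1=1,\quad a_2=a,\quad N_2=(2+\tau)a.$$
*Let $C_1=\mathsf C(1)$ be the capacity of receiver 1. For every sufficiently large integer $a$:*

*(i) every pair in $\mathcal R_{\rm G}$ satisfies $R_3+\theta R_4\le C_1$;*

*(ii) the capacity region contains a pair with $R_3+R_4/\theta>C_1$.*

*In particular, the sum capacity strictly exceeds the largest sum rate in $\mathcal R_{\rm G}$.*

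For each $\theta$, condition (7) holds when $\tau$ is small. For $\theta=1$, it holds for all $0<\tau\le1/3$. We prove (ii) here and (i) in Appendix C.

*Proof of (ii).* (*Choice of Auxiliaries*) Let $X\sim\mathcal N(0,\frac12)$ be independent of $S$. Let $U_1=V=X+S/2$, which is Costa's auxiliary for receiver 1, so that $I(V;Y_1)-I(V;S)=C_1$.

For a zero-mean function $g(X,S)$ and a random variable $A$, put $\|g\|_A^2=E\big[E[g\mid A]^2\big]$ and $\|g\|^2=Eg^2$. If $g$ is bounded and $\epsilon$ is small, define $U_0\in\{-1,1\}$ by
$$\Pr(U_0=u\mid X,S)=\tfrac12(1+u\epsilon g).$$
Then $U_0$ is uniform. Expanding the binary entropy function gives
$$I(U_0;A)=\tfrac{\epsilon^2}2\|g\|_A^2+O(\epsilon^4)$$
for each of $A=S,V,Y_1,Y_2,(X,S)$. Since $(V,S)$ and $(X,S)$ determine each other,
$$r_2=\tfrac{\epsilon^2}2\big(\|g\|_{Y_2}^2-\|g\|_S^2\big)+O(\epsilon^4),$$
$$r_1+c'\ge C_1-I(U_0;S\mid V)=C_1-\tfrac{\epsilon^2}2\big(\|g\|^2-\|g\|_V^2\big)+O(\epsilon^4).$$
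Also $r_1=O(\epsilon^2)$, so $c'>0$ for small $\epsilon$. By Proposition 1, it suffices to find $g$ with
$$\|g\|_{Y_2}^2-\|g\|_S^2>\theta\big(\|g\|^2-\|g\|_V^2\big). \tag{8}$$
Both sides are continuous in $L^2$. It is therefore enough to find a square-integrable $g$, which can then be truncated and recentered.

(*Choice of the Perturbation*) Put
$$\sigma=\frac1{\sqrt3},\qquad \rho=\frac{a+1}{\sqrt{\operatorname{Var}Y_2}},\qquad \rho'=\frac a{\sqrt{\operatorname{Var}Y_2}}.$$
The correlation coefficients of $(V,S)$, $(V,Y_2)$ and $(S,Y_2)$ are $\sigma$, $\sigma\rho$ and $\rho'$ respectively. Since $\operatorname{Var}Y_2=(a+1)^2+\tau a-\frac12$, we have $\rho<1$ for large $a$.

Let $\psi$ be the orthonormal Hermite polynomial of degree $a$. For jointly Gaussian standard variables $A,B$ with correlation $\varrho$, it satisfies $E[\psi(A)\mid B]=\varrho^a\psi(B)$. For real $z$, take
$$g=(z+1)\,\sigma^{-a}\,\psi\!\left(V/\sqrt{\operatorname{Var}V}\right)-\psi(S).$$
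With $d=\rho^a-\rho'^a$, we obtain
$$\|g\|_S^2=z^2,\qquad \|g\|_{Y_2}^2=(z\rho^a+d)^2,\qquad \|g\|^2-\|g\|_V^2=1-\sigma^{2a}\le1.$$
Choose $z=\rho^ad/(1-\rho^{2a})$. The left side of (8) becomes
$$\frac{d^2}{1-\rho^{2a}}=\frac{\big(1-(\frac a{a+1})^a\big)^2}{\rho^{-2a}-1}\ \longrightarrow\ \frac{(1-e^{-1})^2}{e^\tau-1}\qquad(a\to\infty).$$
By (7), this limit exceeds $\theta$. Hence (8) holds for all large $a$. ∎

## VI. Conclusion

We asked whether Gaussian auxiliaries remain optimal on the two-receiver dirty-paper broadcast channel when the receivers have message side information. For the degraded vector channel (1) they do, and two Gaussian layers achieve the five-message capacity region. For some scalar channels with unequal state gains they do not, and a binary auxiliary improves on every single-letter Gaussian choice. The capacity region of the non-degraded channel remains open.

## Appendix A

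Here we prove the two lemmas behind the converse. The first is a continuous analogue of the Csiszár sum identity.

Call a probability density $f$ with respect to the standard Gaussian measure *regular* if it is smooth, bounded above, bounded away from zero, and has bounded derivatives. Let $W$ have such a density, and let $W'$ be an independent standard Gaussian vector. For $0\le t\le1$, define
$$W^+=\sqrt t\,W+\sqrt{1-t}\,W',\qquad W^-=\sqrt{1-t}\,W-\sqrt t\,W',\qquad \eta=\nabla\log f(W).$$
For an orthogonal projection $\Pi$, let $D(\Pi)$ be the relative entropy of $\Pi W$ with respect to $\Pi W'$.

**Lemma 1.** *For any orthogonal projections $\Pi,\Pi'$, with $m_t=E[\eta\mid\Pi W^+,\Pi'W^-]$,*
$$D(\Pi)-D(\Pi')=\frac12\int_0^1E\big[\|\Pi m_t\|^2-\|\Pi'm_t\|^2\big]\,dt.$$

*Proof.* The map $(W,W')\mapsto(W^+,W^-)$ is orthogonal, and $W=\sqrt t\,W^++\sqrt{1-t}\,W^-$. Hence $(W^+,W^-)$ has density $f(W)$ with respect to the law under which it is standard Gaussian. Write $E_0$ for expectation under that law.

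Put $\Gamma_t=\sqrt t\,\Pi W^++\sqrt{1-t}\,\Pi'W^-$ and $\zeta_t=W-\Gamma_t$. Under $E_0$, the vector $\Gamma_t$ has covariance $C_t=t\Pi+(1-t)\Pi'$. The vector $\zeta_t$ has covariance $I-C_t$ and is independent of $(\Pi W^+,\Pi'W^-)$.

Let $f_t(x)=E_0f(x+\zeta_t)$. The pair $(\Pi W^+,\Pi'W^-)$ then has density $f_t(\Gamma_t)$, and Bayes' rule gives $m_t=\nabla f_t(\Gamma_t)/f_t(\Gamma_t)$.

Let $\varphi(x)=x\log x$ and $\Psi(t)=E_0\,\varphi(f_t(\Gamma_t))$. Then $\Psi(1)=D(\Pi)$ and $\Psi(0)=D(\Pi')$. Put $\Delta=\Pi-\Pi'=\dot C_t$. The heat equation gives, for a fixed smooth function $u$ with bounded derivatives,
$$\partial_tf_t=-\tfrac12\operatorname{tr}(\Delta\nabla^2f_t),\qquad \tfrac d{dt}E_0\,u(\Gamma_t)=\tfrac12E_0\operatorname{tr}\big(\Delta\nabla^2u(\Gamma_t)\big).$$
In $\Psi'$, the terms containing $\nabla^2f_t$ cancel. What remains is
$$\Psi'(t)=\tfrac12E_0\!\left[\frac{\nabla f_t^{\top}\Delta\nabla f_t}{f_t}(\Gamma_t)\right]=\tfrac12E\big[m_t^\top\Delta m_t\big].$$
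Integrating over $t$ proves the lemma. ∎

For the second lemma, let $\mathsf P_0$ be a nondegenerate centered Gaussian law of a pair of vectors $(S,Y)$. Let $\mathsf P$ be another law of the pair, with $D(\mathsf P\|\mathsf P_0)<\infty$. Under both laws, let $Y'=GY+Z$, where $Z$ is independent of $(S,Y)$ and has a fixed nondegenerate centered Gaussian law. For a linear function $A$ of $(S,Y,Z)$, write $D(A)$ for the relative entropy of its law under $\mathsf P$ with respect to its law under $\mathsf P_0$.

**Lemma 2.** *Let $\omega_1,\dots,\omega_J\ge0$. Let $L_1,\dots,L_J$ be linear functions of $(S,Y)$, each of which determines $S$ or determines $Y$. If*
$$D(S)-D(Y')+\sum_j\omega_j\big[D(S,Y)-D(L_j)\big]\ge0 \tag{9}$$
*holds whenever $\mathsf P$ is a translate of $\mathsf P_0$, then it holds for every $\mathsf P$ with $D(\mathsf P\|\mathsf P_0)<\infty$.*

*Proof.* Choose coordinates $W=(W_0,W_1)$ that are standard Gaussian under $\mathsf P_0$. Here $W_0$ is an invertible linear function of $(S,Y)$, and $W_1$ is one of $Z$. Each linear function $A$ is equivalent to $\Pi_AW$ for an orthogonal projection $\Pi_A$. Write $\Pi_0$ and $\Pi_j$ for the projections of $(S,Y)$ and $L_j$.

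A translation of $W$ by $m$ gives $D(A)=\frac12\|\Pi_Am\|^2$. The hypothesis therefore says that
$$q(m):=\|\Pi_Sm\|^2-\|\Pi_{Y'}m\|^2+\sum_j\omega_j\|(\Pi_0-\Pi_j)m\|^2\ge0 \tag{10}$$
for all $m$ in the range of $\Pi_0$.

Suppose first that $f=d\mathsf P/d\mathsf P_0$ is regular. It depends only on $W_0$, so $\eta$ lies in the range of $\Pi_0$. Write $A^\pm$ for the linear function $A$ evaluated at $W^\pm$. With $m_t=E[\eta\mid Y'^+,S^-]$, Lemma 1 gives
$$D(S)-D(Y')=\frac12\int_0^1E\big[\|\Pi_Sm_t\|^2-\|\Pi_{Y'}m_t\|^2\big]dt. \tag{11}$$

Next apply Lemma 1 to $(\Pi_0,\Pi_j)$ if $L_j$ determines $S$, and to $(\Pi_j,\Pi_0)$ otherwise. The projections are nested, so in both cases
$$D(S,Y)-D(L_j)=\frac12\int_0^1E\big\|(\Pi_0-\Pi_j)\,E[\eta\mid\mathcal F_{j,t}]\big\|^2dt. \tag{12}$$
Here $\mathcal F_{j,t}$ is generated by $(S^+,Y^+,L_j^-)$ in the first case, and by $(L_j^+,S^-,Y^-)$ in the second.

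In either case, $\mathcal F_{j,t}$ determines $(Y^+,S^-)$. The vector $Z^+$ is independent of $(\eta,\mathcal F_{j,t})$, and $Y'^+=GY^++Z^+$. By the tower property, $m_t$ is thus a conditional expectation of
$$E[\eta\mid\mathcal F_{j,t},Z^+]=E[\eta\mid\mathcal F_{j,t}].$$
This is the step that uses degradedness. By Jensen's inequality, replacing $E[\eta\mid\mathcal F_{j,t}]$ by $m_t$ cannot increase (12). Together with (11), this shows that the left side of (9) is at least $\frac12\int_0^1E\,q(m_t)\,dt$. That integral is nonnegative by (10).

For general $f$, clip $f$ to $[1/k,k]$, convolve with a sufficiently narrow Gaussian kernel, and normalize. This gives regular densities $f^{(k)}$ with $f^{(k)}\to f$ and $\varphi(f^{(k)})\to\varphi(f)$ in $L^1(\mathsf P_0)$. With $E_0$ now denoting expectation under $\mathsf P_0$, every $A$ satisfies
$$-1/e\le\varphi\big(E_0[f^{(k)}\mid A]\big)\le E_0\big[\varphi(f^{(k)})\mid A\big].$$
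The middle term is therefore uniformly integrable, and it converges in probability. Hence every relative entropy in (9) converges, and (9) passes to the limit. ∎

## Appendix B

Here we prove the converse of Theorem 1. Fix $\lambda,\mu\ge0$, and define the entropy combination
$$F=h(S)-h(Y_2)+\lambda\,h(S\mid Y_1)+\mu\,h(Y_1\mid S).$$
Let $T=HX+S$. We write $F(K)$ for the value of $F$ when $(S,T)\sim\mathcal N(0,K)$, $Y_1=T+Z_1$ and $Y_2=GY_1+Z$.

*Step 1: Fano's inequality.* Consider a sequence of codes with vanishing error probability, and let $M=(M_0,M_2,M_3,M_4)$. After decoding $M_3$, receiver 1 can simulate receiver 2, so it can also decode $M_2$. Hence, up to terms that are $o(n)$,
$$\begin{aligned}n(R_0+R_2+R_4)&\le I(M;Y_2^n),\\ nR_1&\le I(M_1;Y_1^n\mid M),\\ n(R_0+R_1+R_2+R_3)&\le I(M;Y_1^n)+I(M_1;Y_1^n\mid M).\end{aligned}$$
The messages are independent of the state. Thus $h(S^n\mid M)=nh(S)$, and
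$$I(M_1;Y_1^n\mid M)\le h(Y_1^n\mid S^n,M)-nh(Z_1).$$

Put $h_0=(1+\lambda)h(S)+(\lambda+\mu)h(Z_1)$. Let $F_n$ denote $F$ evaluated on the length-$n$ sequences, with every entropy conditioned on $M$. The bounds above give
$$\begin{aligned}&(R_0+R_2+R_4)+\lambda(R_0+R_1+R_2+R_3)+\mu R_1\\&\qquad\le\tfrac1n\big[h(Y_2^n)+\lambda h(Y_1^n)+F_n\big]-h_0+o(1).\end{aligned} \tag{13}$$

Let $\bar K$ be the second-moment matrix of $(S_i,T_i)$, averaged over $i$. Steps 2–4 prove that
$$\tfrac1nF_n\le\max_{0\preceq K\preceq\bar K}F(K). \tag{14}$$

*Step 2: The best Gaussian law.* Let $\bar K_\delta=\bar K+\operatorname{diag}(0,\delta I)$, where $\delta>0$. This matrix is positive definite because $K_S$ is.

On the set $0\preceq K\preceq\bar K_\delta$, the function $F(K)$ tends to $-\infty$ as the $S$-block of $K$ becomes singular, and is smooth elsewhere. It therefore has a maximizer $K^*$ with positive definite $S$-block. The set is convex with nonempty interior, so the Karush–Kuhn–Tucker conditions give $B_1,B_2\succeq0$ with
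$$2\nabla F(K^*)+B_1=B_2,\qquad B_1K^*=0,\qquad B_2(\bar K_\delta-K^*)=0. \tag{15}$$
As the reference law of $\xi=(S,Y_1)$, take $\mathcal N(0,\Sigma)$ with $\Sigma=K^*+\operatorname{diag}(0,N_1)\succ0$.

*Step 3: Absorbing $B_1$.* Write $B_1=\sum_ju_ju_j^\top$ with nonzero $u_j=(p_j,q_j)\in\ker K^*$. Each $q_j$ is nonzero, since the $S$-block of $K^*$ is positive definite. Let the rows of $V_j$ form a basis of the orthogonal complement of $N_1q_j$, with $V_j$ empty in dimension one. Define
$$L_j=(S,V_jY_1),\qquad \omega_j=q_j^\top N_1q_j>0,\qquad E_j=h(u_j^\top\xi\mid L_j).$$
Because $\omega_j>0$, the map $\xi\mapsto(L_j,u_j^\top\xi)$ is invertible. Hence $E_j$ equals $h(\xi)-h(L_j)$ up to a constant.

Under the reference law, $u_j^\top\xi=q_j^\top Z_1$. This variable is independent of $(S,T,V_jZ_1)$, and so of $L_j$. Consequently $E_j=h(q_j^\top Z_1)$ at $K^*$, and twice the gradient of $E_j$ there is $u_ju_j^\top/\omega_j$.

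For the code, further conditioning on $T^n$ shows that the length-$n$ version of $E_j$, given $M$, is at least
$$nh(q_j^\top Z_1\mid V_jZ_1)=nh(q_j^\top Z_1).$$
Therefore $\tilde F=F+\sum_j\omega_jE_j$ satisfies
$$F_n-nF(K^*)\le\tilde F_n-n\tilde F(K^*),\qquad 2\nabla\tilde F(K^*)=B_2. \tag{16}$$

*Step 4: Applying Lemma 2.* Suppose that a vector $A$ has reference law $\mathcal N(0,\Sigma_A)$, and that $A^n$ has average second-moment matrix $\Sigma_A'$. The relative entropy with respect to the i.i.d. reference law then satisfies
$$h(A^n)=\tfrac n2\log\det(2\pi e\Sigma_A)-D(A^n)+\tfrac n2\operatorname{tr}\big[\Sigma_A^{-1}(\Sigma_A'-\Sigma_A)\big]. \tag{17}$$
The matrix $\frac12\Sigma_A^{-1}$ is the gradient of the Gaussian entropy. It is also the quadratic form that gives the relative entropy of a translate.

Apply (17) to every entropy in $\tilde F$, conditionally on $M=m$. All terms are finite, because the second moments are finite and $h(\xi^n\mid M=m)\ge nh(S)+nh(Z_1)$. Averaging over $m$ and using (16), we get
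$$\tilde F_n-n\tilde F(K^*)=-E\,\mathcal D_M+\tfrac n2\operatorname{tr}\big[B_2(\bar K-K^*)\big]. \tag{18}$$
Here $\mathcal D_m$ is the following combination, evaluated for the law of $\xi^n$ given $M=m$:
$$\begin{aligned}D(S^n)-D(Y_2^n)&+\lambda\big[D(\xi^n)-D(Y_1^n)\big]+\mu\big[D(\xi^n)-D(S^n)\big]\\&+\sum_j\omega_j\big[D(\xi^n)-D(L_j^n)\big].\end{aligned}$$

This combination has the form (9). For the translate of the reference law by $(x_1,\dots,x_n)$, it equals $\frac12\sum_ix_i^\top B_2x_i\ge0$. Lemma 2, applied to the entire length-$n$ vectors, gives $\mathcal D_m\ge0$.

By (15), the trace in (18) is at most $\operatorname{tr}[B_2(\bar K_\delta-K^*)]=0$. Hence $F_n\le nF(K^*)$.

Now let $\delta\to0$ along a sequence on which $K^*$ converges. The limit $K$ satisfies $0\preceq K\preceq\bar K$. Its $S$-block is positive definite, because $F(K^*)\ge F_n/n$ stays bounded below. Continuity of $F$ at $K$ proves (14).

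*Step 5: Constructing a Gaussian triple.* Let $(X,S)$ be centered Gaussian with the time-averaged second moments of the code. Then $E\|X\|^2\le P$ and $h(Y_k^n)\le nh(Y_k)$ for $k=1,2$.

Let $K$ attain the maximum in (14). Since $K\preceq\bar K$, there is a vector $U_0$, jointly Gaussian with $(X,S)$, for which $\operatorname{Cov}(S,T\mid U_0)=K$. It has $I(U_0;S)<\infty$, and its Gaussian triple satisfies
$$r_2+\lambda(r_1+c)+\mu c=h(Y_2)+\lambda h(Y_1)+F(K)-h_0.$$
If $r_2<0$, replace $U_0$ by a constant. This does not decrease the left side, since both $c$ and $r_1+c$ are at most $I(X;Y_1\mid S)$.

Letting $n\to\infty$, we conclude from (13) and (14) that the left side of (13) is at most
$$\max_{\mathcal G}\,[\,r_2+\lambda(r_1+c)+\mu c\,].$$
By scaling and continuity, the corresponding bound holds for all nonnegative weights on the three rate sums in (5). Since $\mathcal G$ is compact and convex, the separating hyperplane theorem gives (5). ∎

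## Appendix C

Here we prove part (i) of Theorem 2. By (6), $R_3+\theta R_4$ is at most the average of
$$J=b_1-I(U_1;U_2\mid U_0,S)+\theta b_2.$$
It therefore suffices to show that every jointly Gaussian choice, of any power, satisfies
$$J\le C_1+\tfrac12(EX^2-P). \tag{19}$$

Let $\kappa,P_0,P_1,\alpha$ be the parameters of $(U_0,X)$ from Section III-B, and let $r_k,\ell_k$ be given by (3) and (4). Put $P_2=\operatorname{Var}(X\mid U_0,U_2,S)\le P_1$. Then
$$\begin{aligned}b_1-I(U_1;U_2\mid U_0,S)&\le r_1+I(U_1;Y_1\mid U_0)-I(U_1;U_2,S\mid U_0)\\&\le r_1+I(U_1;Y_1\mid U_0,U_2,S)\\&\le r_1+\mathsf C(P_2/N_1),\end{aligned}$$
and
$$b_2\le r_2+I(U_2;Y_2\mid U_0,S)=r_2+e_2,\qquad\text{where } e_k=\int_{P_2}^{P_1}\frac{dz}{2(z+N_k)}.$$

Let $v=P_0+P_1+N_1$. We have $EX^2-P=\kappa^2+v-1$ and
$$r_1+\mathsf C(P_2/N_1)=C_1+\tfrac12\log v-\ell_1-e_1.$$
Thus (19) follows from
$$\theta(r_2+e_2)\le\chi+\ell_1+e_1,\qquad\text{where }\chi=\tfrac12(\kappa^2+v-1-\log v)\ge0. \tag{20}$$
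Take $a$ large enough that $N_2\ge10\theta$.

*Case 1: $v\ge2$.* Here $\chi\ge v/20$, while
$$r_2+e_2\le\mathsf C\big((P_0+P_1)/N_2\big)\le v/(2N_2).$$
This gives (20).

*Case 2: $v<2$.* For $z\le P_1$ we have $z+N_1<2$, so $\theta e_2\le(2\theta/N_2)e_1\le e_1$. It remains to show that $\theta r_2\le\chi+\ell_1$.

Suppose otherwise. Then $r_2>0$ and $0<P_0<2$. Since $r_2\le P_0/(2N_2)$,
$$\chi=O(1/a),\qquad \ell_1=O(P_0/a).$$
Here and below, the implied constants depend only on $\theta$ and $\tau$.

The first estimate gives $\kappa=O(a^{-1/2})$ and $v=1+O(a^{-1/2})$. Put $x=\alpha/P_0$. By (4), the second estimate gives
$$\frac{P_0\,(xv-1-\kappa)^2}{(P_1+N_1)\big(v+(1+\kappa)^2\big)}=e^{2\ell_1}-1=O(P_0/a).$$
The denominator is bounded above, so $x=1+O(a^{-1/2})$.

By (3), the inequality $r_2>0$ is equivalent to
$$x^2(P_0+P_1+N_2)-2x(a+\kappa)-1<0.$$
However, the estimates above show that the left side equals
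$$N_2-2a+O(a^{1/2})=\tau a+O(a^{1/2}),$$
which is positive for large $a$. This contradiction proves (20), and hence part (i). ∎
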